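\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs,algorithm,algorithmic}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\bG}{\boldsymbol G}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}

\title{Sharp regret rates for the maximization of social welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policymaker sets a tax rate for each of $T$ individuals and sees only whether they buy.
The objective is public revenue plus $\lambda$ times private surplus.
For fixed $\lambda$, Cesa-Bianchi, Colomboni and Kasy placed minimax regret between $T^{2/3}$ and $T^{2/3}(\log T)^{1/3}$, and conjectured that the logarithm can be removed.

We prove their conjecture and determine the dependence on $\lambda$.
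Up to universal constants, minimax regret equals $\min\{(1-\lambda)T,\,(1-\lambda)^{1/3}T^{2/3}\}$ for every $T$ and $\lambda$, both for i.i.d.\ preferences and for arbitrary fixed sequences.
We also give sharp bounds on the tail of regret.
If preferences can react to past tax rates, a logarithm is unavoidable, and we find the exact order of regret in that case too.
\end{abstract}

\section{Introduction}

Suppose that a government has to learn a tax rate by trial and error.
Each trial reveals whether one person bought the taxed good.
The surplus which that person obtained stays hidden, although it is part of the government's objective.
How much welfare has to be given up in the course of learning?

\citet{CCK}, henceforth CCK, formalized this question, with a weight $\lambda$ on private surplus relative to public revenue.
Their Theorem~1 shows that every algorithm has worst-case regret at least $C_\lambda T^{2/3}$.
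Their Theorem~2 gives an algorithm with regret $O(T^{2/3}(\log T)^{1/3})$.
Two gaps separate these results.
One is the logarithm, which CCK conjecture to be removable.
The other concerns the welfare weight: $C_\lambda$ is of order $\lambda^2(1-\lambda)^{4/3}$ and vanishes at both ends of the unit interval, while the upper bound vanishes at neither.
We close both gaps. Throughout, $\kappa=1-\lambda$.

\paragraph{A lower bound for all welfare weights}
We show that worst-case regret is at least $1/128$ times
\begin{equation}
 \min\{\kappa T,\;\kappa^{1/3}T^{2/3}\}, \label{eq:rate}
\end{equation}
even if preferences are i.i.d.
The first term is the worst-case regret of never taxing.
In the minimax sense, experimentation therefore gains more than a constant factor only once $T$ is large relative to $\kappa^{-2}$.

\paragraph{A matching upper bound}
We give an algorithm whose expected regret is at most $35$ times \eqref{eq:rate}, for every sequence of preferences.
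The logarithm is removed by splitting the surplus integral into dyadic pieces and giving each scale its own regularizer.
The factor $\kappa^{1/3}$ comes from experimenting only with tax \emph{cuts}, which cost at most $\kappa$ each.
A different tuning of the same algorithm gives the optimal regret at a prescribed confidence level.

\paragraph{When the logarithm is needed}
In the adversarial model of CCK, the sequence of preferences is fixed in advance.
Our last result shows that their conjecture depends on this.
If preferences may react to earlier tax rates, minimax expected regret against the best rate in hindsight is of order $T^{2/3}(\log T)^{1/3}$, for every fixed $\lambda<1$.

\paragraph{Roadmap}
Section~\ref{sec:setup} describes the model.
Section~\ref{sec:bounds} contains the two main theorems, Section~\ref{sec:adaptive} treats reacting preferences, and Section~\ref{sec:conclusion} lists what remains open.
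Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Background and literature}

\paragraph{Taxation, pricing and trade}
To our knowledge, the bounds of CCK are the best available for $0<\lambda<1$.
The case $\lambda=0$ is the posted-price problem of \citet{KL}.
There rewards are observed, so a bound of order $T^{2/3}$ follows by running the bandit algorithm of \citet{AB} on a grid.
For $\lambda>0$ rewards are unobserved and this reduction fails.
General methods for such feedback, including the Tsallis-entropy method of \citet{TI}, retain a logarithm of the number of actions.
Estimating surplus from a uniformly random price is familiar from bilateral trade \citep{AFF}.
In that setting \citet{Jin} combines such an estimate with an importance-weighted one, and obtains $T^{2/3}$ up to logarithms.

\paragraph{Tools from the bandit literature}
Tsallis regularization was developed by \citet{AB}, \citet{ALT} and \citet{ZS}, and CCK themselves suggest it as a route to their conjecture.
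Regularizers that sum over the levels of a tree appear in \citet{MMRZ} and \citet{ERCMG}.
Chaining under partial feedback is studied by \citet{CGGG}.
We control tails by implicit exploration \citep{KNVM,Neu}.
Our contribution on the algorithmic side is to match a tree regularizer to the surplus integral, and to show that its variance is summable across scales when only tax cuts are used for exploration.

\paragraph{Lower bounds}
Hiding a small bump in a flat objective is a standard device \citep{ACFS,KL}, and \citet{GL} prove lower bounds on the tail of bandit regret.
\citet{BCC} show that adaptive adversaries force a logarithmic factor in bandit problems, using a bonus that is withdrawn once an arm has been played often.
Section~\ref{sec:adaptive} uses the same mechanism.
In our setting the bonuses must come from a monotone demand curve, and each of them changes welfare at all higher tax rates.

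\section{Setup}
\label{sec:setup}

Fix $\lambda\in[0,1)$ and a horizon $T\ge1$.
Individual $i$ has willingness to pay $v_i\in[0,1]$ and demand $G_i(x)=\one(x\le v_i)$.
The policymaker picks $x_i\in[0,1]$, possibly at random, on the basis of earlier observations, and then sees only $y_i=G_i(x_i)$.
Welfare is
\[
 U_i(x)=xG_i(x)+\lambda\int_x^1G_i(z)\,dz=(\kappa x+\lambda v_i)\,G_i(x)\in[0,1].
\]
The second expression shows that a tax cut is never very costly:
\begin{equation}
 U_i(x)-U_i(z)\le\kappa(x-z)\qquad\text{for }0\le z\le x\le1. \label{eq:lip}
\end{equation}
For $\lambda=1$ a zero tax is always optimal, which is why we leave this case out.

\subsection{Regret}

Let
\[
 R_T(x)=\sum_{i=1}^T\bigl(U_i(x)-U_i(x_i)\bigr),\qquad R_T=\max_{x\in[0,1]}R_T(x).
\]
The maximum is attained at one of the $v_i$. We distinguish three kinds of environment.

\paragraph{The stochastic case}
The $v_i$ are i.i.d., with demand function $\bG(x)=P(v_i\ge x)$ and expected welfare $\bU(x)=E[U_i(x)]$.
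Expected regret is $\sup_xE[R_T(x)]$.

\paragraph{The adversarial case}
The sequence $(v_i)$ is arbitrary but fixed in advance.
Expected regret is $\sup_xE[R_T(x)]$, which equals $E[R_T]$ because the best rate in hindsight is not random.
These first two cases are the ones studied by CCK.

\paragraph{The adaptive case}
Each $v_i$ may be a randomized function of everything that happened before period $i$.
Expected regret is $E[R_T]$, with the benchmark evaluated on the realized sequence.
Environments of the first two kinds are special cases of this one.

\subsection{Comparison to earlier bounds}

All our rates are values of one function. For $L\ge1$, define
\[
 \rho(L)=\min\{\kappa T,\;(\kappa L)^{1/3}T^{2/3}\},\qquad s=s(L)=(\kappa^2T/L)^{1/3}.
\]
We will often use the identities
\begin{equation}
 \rho(L)=\frac{\kappa T}{\max\{1,s\}},\qquad\text{and}\qquad\rho(L)=\sqrt{sLT}\quad\text{if }s\ge1. \label{eq:rho}
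\end{equation}
Table~\ref{tab:rates} sets our results beside those of CCK.

\begin{table}[t]
\caption{Orders of minimax regret}
\label{tab:rates}
\begin{center}\small
\begin{tabular}{lccc}
\toprule
 & CCK, lower & CCK, upper & This paper\\
\midrule
Stochastic or adversarial, mean & $\lambda^2\kappa^{4/3}T^{2/3}$ & $(\log T)^{1/3}T^{2/3}$ & $\rho(1)$\\
Same, with probability $1-\delta$ & -- & -- & $\rho(\log(1/\delta))$\\
Adaptive, mean & -- & -- & $\rho(\log(e+\kappa^2T))$\\
\bottomrule
\end{tabular}
\end{center}
\footnotesize\textit{Notes:} Each entry in the last column is both an upper and a lower bound, up to constants independent of $T$, $\lambda$ and $\delta$.
In the second row, the lower bound is proved for the range of $L=\log(1/\delta)$ given in Theorem~\ref{theo:lower}.
\end{table}

\section{Stochastic and adversarial regret bounds}
\label{sec:bounds}

\subsection{Lower bound}

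\begin{theo}[Lower bound for all welfare weights]
\label{theo:lower}
Fix $\lambda\in[0,1)$, $T\ge1$, and any randomized algorithm.
\begin{enumerate}
\item For some distribution of $v_i$, expected regret is at least $\rho(1)/128$.
\item If $3\le L\le2^{-45}\kappa^2T$, then for some distribution of $v_i$ we have $P\bigl(R_T\ge\rho(L)/128\bigr)\ge e^{-L}$.
\end{enumerate}
Each statement also holds for some fixed sequence $(v_i)$.
\end{theo}

\paragraph{Sketch of proof}
Demand with constant elasticity $\kappa$ makes welfare flat on $[1/2,1]$.
We cut this interval into $K$ cells and raise demand in one of them.
Monotonicity leaves room for an increase of order $\kappa/K$.
Half of the population has $v_i=0$.
These individuals contribute nothing to welfare, but they keep the variance of $y_i$ bounded away from zero, however small $\kappa$ is.
Locating the cell then takes about $K^3/\kappa^2$ periods, so we choose $K\approx(\kappa^2T)^{1/3}$.

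\subsection{An algorithm with matching regret}

Algorithm~\ref{alg:main} works on the grid $\X=\{0,1/K,\dots,(K-1)/K\}$, where $K=2^m$.
It follows the regularized leader for the losses
\begin{equation}
 \ell_i(x)=1+U_i(0)-U_i(x)=\bigl(1-xG_i(x)\bigr)+\lambda\int_0^xG_i(z)\,dz\;\in[0,2]. \label{eq:loss}
\end{equation}

\paragraph{Exploring by tax cuts}
The loss at $x$ involves demand only at rates up to $x$.
It is therefore enough to draw a grid point and, occasionally, to lower it at random.
By \eqref{eq:lip} this costs at most $\kappa$, whereas a uniformly drawn rate can cost a constant.
The lowered rate is not rounded to the grid, so the integral in \eqref{eq:loss} is not discretized.
The grid then costs $\kappa/K$ per period, rather than order $1/K$.

\paragraph{One regularizer for each scale}
For $j=0,\dots,m-1$, let $\I_j$ consist of the right halves of the $2^j$ intervals $[l2^{-j},(l+1)2^{-j})$, $0\le l<2^j$.
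For $I\in\I_j$, write $I^-$ for the corresponding left half.
All halves are closed on the left and open on the right.
For $x\in\X$ and $z\in[0,1]$,
\begin{equation}
 \one(z<x)=\sum_{j=0}^{m-1}\sum_{I\in\I_j}\one(z\in I^-)\,\one(x\in I). \label{eq:dyadic}
\end{equation}
Indeed, all terms vanish if $z\ge x$.
If $z<x$, the only nonzero term comes from the smallest dyadic interval containing both points.
For a distribution $q$ on $\X$ and $\gamma=1/(K+1)$, define
\begin{gather}
 \Psi(q)=-2w\sum_{x\in\X}\sqrt{q(x)}-2\sum_{j=0}^{m-1}w_j\sum_{I\in\I_j}\sqrt{q(I)}, \label{eq:psi}\\
 w=\sqrt{T/(1-\gamma)},\qquad w_j=2^{-3j/4}\sqrt{T/\gamma}. \nonumber
\end{gather}

\begin{algorithm}[t]
\caption{Chained Tsallis for Social Welfare}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, grid size $K=2^m\ge2$, and $\beta>0$. Put $\gamma=1/(K+1)$.
\FOR{$i=1,\dots,T$}
\STATE Let $q_i$ minimize $F_i(q)=\Psi(q)+\sum_{t<i}\langle q,\widehat\ell_t\rangle$ over distributions on $\X$, and let $Q_i(z)=\sum_{x>z}q_i(x)$.
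\STATE Independently draw $\tilde x_i\sim q_i$, $B_i\sim\mathrm{Bernoulli}(\gamma)$, and $Z_i$ uniform on $[0,1]$.
\STATE Choose $x_i=\tilde x_i$ if $B_i=0$, and $x_i=\min\{\tilde x_i,Z_i\}$ if $B_i=1$. Observe $y_i$.
\STATE For $x\in\X$, put $\widehat\ell_i(x)=\widehat a_i(x)+\widehat g_i\,\one(Z_i<x)$, where
\[
 \widehat a_i(x)=\frac{(1-xy_i)\,\one(B_i=0,\ \tilde x_i=x)}{(1-\gamma)q_i(x)+\beta},\qquad
 \widehat g_i=\frac{\lambda y_i\,\one(B_i=1,\ Z_i<\tilde x_i)}{\gamma Q_i(Z_i)+\beta}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first sum in \eqref{eq:psi} is the usual $1/2$-Tsallis regularizer, and it handles revenue.
It is poorly suited to surplus, where a single observation shifts the estimates for a whole interval of rates.
With this sum alone and $\lambda$ fixed, the usual analysis produces the terms $w\sqrt K+T/(\gamma w)+\gamma T+T/K$, whose minimum is of order $T^{5/7}$.
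In \eqref{eq:psi}, each scale of \eqref{eq:dyadic} is instead absorbed by its own term.
Scale $j$ then adds order $2^{-j/4}\sqrt{KT}$ to regret, and the sum over scales converges.

\begin{theo}[Upper bound for Chained Tsallis]
\label{theo:upper}
Run Algorithm~\ref{alg:main} with $K^3\le T$ and $\beta\le1/8$.
In every environment, including adaptive ones, and for every $x\in[0,1]$,
\begin{equation}
 E\bigl[e^{\beta R_T(x)}\bigr]\le e^{\beta\Gamma}\qquad\text{and}\qquad E\bigl[e^{\beta R_T}\bigr]\le Ke^{\beta\Gamma}, \label{eq:mgf}
\end{equation}
where
\[
 \Gamma=\frac{3\kappa T}{2K}+30\sqrt{(K+1)T}+11\beta(K+1)T.
\]
\end{theo}

\paragraph{Tuning}
Given $L\ge1$, the \emph{$L$-tuned policy} is defined as follows.
If $s(L)<8$, it always chooses $x_i=0$.
Otherwise it runs Algorithm~\ref{alg:main} with $\beta=L/\rho(L)$ and with $K$ equal to the power of two in $(s/8,s/4]$.

\begin{cor}[Minimax regret]
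\label{cor:main}
For every $\lambda\in[0,1)$ and $T\ge1$, the following hold in the stochastic and adversarial cases.
\begin{enumerate}
\item The $1$-tuned policy has expected regret at most $35\rho(1)$. Hence minimax expected regret lies between $1/128$ and $35$ times
\[
 \min\{(1-\lambda)T,\;(1-\lambda)^{1/3}T^{2/3}\}.
\]
\item For every $L\ge1$, the $L$-tuned policy satisfies $P\bigl(R_T>36\rho(L)\bigr)\le e^{-L}$.
\end{enumerate}
\end{cor}

\paragraph{Computation and unknown horizon}
Each period requires minimizing a strictly convex function of $K\le T^{1/3}$ variables.
If $T$ is unknown, one can restart the $1$-tuned policy on epochs of lengths $1,2,4,\dots$.
An unfinished epoch obeys the bound for a full one, since it can be padded with individuals who have $v_i=0$ and cause no regret.
The bound on expected regret is thus multiplied by at most $(1-2^{-2/3})^{-1}<3$.

\section{Regret bounds for adaptive environments}
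\label{sec:adaptive}

In an adaptive environment the best rate in hindsight is random.
We then have to use the second inequality in \eqref{eq:mgf}, and its factor $K$ brings back a logarithm.
No algorithm can avoid this loss.

\begin{theo}[Minimax regret for adaptive environments]
\label{theo:adaptive}
There is a universal constant $c>0$ such that the following hold for all $\lambda\in[0,1)$ and $T\ge1$, with $L^*=\log(e+\kappa^2T)$.
\begin{enumerate}
\item For every randomized algorithm, some adaptive environment gives $E[R_T]\ge c\,\rho(L^*)$.
\item The $L^*$-tuned policy has $E[R_T]\le36\rho(L^*)$ in every adaptive environment.
\end{enumerate}
\end{theo}

The theorem includes monopoly pricing, $\lambda=0$.

\paragraph{Sketch of proof}
For the lower bound, demand is raised in a sparse random set of cells.
The increase in a cell is withdrawn after about $4T/K$ visits, so the policymaker gains little from finding it.
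To keep regret small, the policymaker must instead find and exhaust \emph{every} raised cell, since any that is missed provides a good benchmark.
Avoiding all such misses takes a factor $\log K$ more observations than finding one cell with constant probability.

\section{Conclusion}
\label{sec:conclusion}

The order of minimax expected regret in the baseline model is now known jointly in the horizon and the welfare weight.
We have not optimized the numerical constants.
For moderate $\lambda$ and realistic $T$, the bound of CCK is numerically smaller than ours, and the sharp leading constant is unknown.
We also do not treat their income tax extension.
There the tax bracket of a non-participant is hidden, while our revenue estimate is updated even when $y_i=0$, so a different estimator would be needed.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Theorem \ref{theo:lower} (Lower bound for all welfare weights)}
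\label{sec:prooflower}

\paragraph{A family of demand functions}
Fix an integer $K\ge2$, unrelated to the grid of Algorithm~\ref{alg:main}.
Put $\Delta=\kappa/(8K)$ and $b_k=1/2+k/(2K)$ for $k=0,\dots,K$.
The \emph{cells} are $J_k=(b_{k-1},b_k]$, $k=1,\dots,K$. Define
\[
 \bG^\emptyset(x)=\begin{cases}1,&x=0,\\ 1/2,&0<x\le1/2,\\ (2x)^{-\kappa}/2,&1/2<x\le1,\end{cases}
 \qquad \phi_k(x)=\frac\kappa4\,(x-b_{k-1})\,\one(x\in J_k),
\]
and let $\bG^A=\bG^\emptyset+\sum_{k\in A}\phi_k$ for $A\subseteq\{1,\dots,K\}$.
On $(1/2,1)$ the derivative of $\bG^\emptyset$ is $-\kappa\bG^\emptyset(x)/x\le-\kappa/4$.
Hence $\bG^A$ is nonincreasing and left-continuous, with $\bG^A(0)=1$, so it is the demand function of a distribution on $[0,1]$.
Its values on $(0,1]$ lie in $[1/4,1/2]$.
Note that $0\le\phi_k\le\phi_k(b_k)=\Delta$ and $\int_0^1\phi_k=\Delta/(4K)$.

\paragraph{Welfare}
Let $\bU^A$ be expected welfare under $\bG^A$, and let $W^A(x)=\bU^A(x)-\bU^A(1/2)$.
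The derivative of $\bU^\emptyset$ is $x(\bG^\emptyset)'(x)+\kappa\bG^\emptyset(x)$.
It equals $\kappa/2$ on $(0,1/2)$ and $0$ on $(1/2,1)$. Thus
\[
 W^A(x)=-\frac\kappa2\max\Bigl\{\frac12-x,0\Bigr\}+\sum_{k\in A}\Bigl(x\phi_k(x)-\lambda\int_0^x\phi_k(z)\,dz\Bigr).
\]
Since $b_k\ge1/2+1/(4K)$ for $k\ge1$, it follows that
\begin{equation}
 W^A(x)\le\Delta\sum_{k\in A}\one(x\in J_k),\qquad
 W^A(b_k)\ge\Delta\Bigl(\frac12-\frac{|A|-1}{4K}\Bigr)\quad\text{for }k\in A. \label{eq:W}
\end{equation}
Moreover $W^{\{k\}}$ increases on $J_k$, where its derivative is $x\phi_k'+\kappa\phi_k$. Together with \eqref{eq:W}, this gives
\begin{equation}
 W^{\{k\}}(b_k)-W^{\{k\}}(x)\ge\frac\Delta2\,\one(x\notin J_k)\qquad\text{for all }x\in[0,1]. \label{eq:gap}
\end{equation}

\paragraph{Information}
The Kullback--Leibler divergence between Bernoulli distributions satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. Therefore
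\begin{equation}
 \mathrm{kl}\bigl(\bG^\emptyset(x),\bG^{\{k\}}(x)\bigr)\le\frac{16}{3}\Delta^2\,\one(x\in J_k)=\frac{\kappa^2}{12K^2}\,\one(x\in J_k). \label{eq:kl}
\end{equation}
By the \emph{record} we mean the algorithm's random seed together with all pairs $(x_i,y_i)$.
Let $N_k$ count the periods with $x_i\in J_k$.
Write $P^0$ and $P^k$ for probabilities under i.i.d.\ sampling from $\bG^\emptyset$ and $\bG^{\{k\}}$.

Given $L\ge1$, take $K=\max\{2,\lceil s\rceil\}$.
Then $K\le2\max\{1,s\}$, so $\Delta T\ge\rho(L)/16$ by \eqref{eq:rho}.
Choose $k$ with $E^0[N_k]\le T/K$.
Let $D$ be the divergence $\mathrm{KL}(P^0\|P^k)$ between the two laws of the record.
The chain rule and \eqref{eq:kl} yield
\[
 D\le\frac{\kappa^2T}{12K^3}\le\frac L{12}.
\]

\paragraph{Expected regret}
Take $L=1$. Pinsker's inequality gives $E^k[N_k]\le T/2+T\sqrt{D/2}\le3T/4$.
By \eqref{eq:gap},
\[
 E^k[R_T(b_k)]\ge\Delta T/8\ge\rho(1)/128.
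\]

\paragraph{The tail of regret}
Now let $3\le L\le2^{-45}\kappa^2T$, so that $K\ge s\ge2^{15}$.
The event $\mathcal E=\{N_k\le T/2\}$ has $P^0(\mathcal E)\ge1-2/K\ge1/2$.
By the data-processing inequality,
\[
 D\ge\mathrm{kl}\bigl(P^0(\mathcal E),P^k(\mathcal E)\bigr)\ge\frac12\log\frac1{P^k(\mathcal E)}-\log2,
\]
and so $P^k(\mathcal E)\ge e^{-L/6}/4\ge2e^{-L}$.

Let $V=\sum_i\bigl(W^{\{k\}}(b_k)-W^{\{k\}}(x_i)\bigr)$.
On $\mathcal E$, \eqref{eq:gap} gives $V\ge\Delta T/4\ge\rho(L)/64$.
Under $P^k$, the difference $R_T(b_k)-V$ is a sum of $T$ martingale differences, each with conditional range at most $2$.
The Azuma--Hoeffding inequality and \eqref{eq:rho} give
\[
 P^k\bigl(R_T(b_k)-V\le-\rho(L)/128\bigr)\le\exp(-sL/2^{15})\le e^{-L}.
\]
Hence $P^k\bigl(R_T\ge\rho(L)/128\bigr)\ge2e^{-L}-e^{-L}=e^{-L}$.

In both parts, the statement for a fixed sequence follows by conditioning on $(v_1,\dots,v_T)$. \qed

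\subsection{Theorem \ref{theo:upper} (Upper bound for Chained Tsallis)}

Write $E_i$ for expectation given $v_i$ and everything before period $i$.
Under this conditioning $q_i$ and $G_i$ are fixed.
The minimizer $q_i$ is unique because $\Psi$ is strictly convex.
It has full support because $-\sqrt u$ has slope $-\infty$ at $u=0$.
On the event $\{B_i=1,Z_i<\tilde x_i\}$ we have $y_i=G_i(Z_i)$, and for measurable $f\ge0$,
\begin{equation}
 E_i\bigl[f(Z_i)\,\one(B_i=1,Z_i<\tilde x_i)\bigr]=\int_0^1f(z)\,\gamma Q_i(z)\,dz. \label{eq:density}
\end{equation}
We also use $K/(1-\gamma)=1/\gamma\ge3$, and
\[
 \sigma:=1+\sum_{j\ge0}2^{-j/4}<7.5.
\]

\begin{enumerate}

\item \textbf{Regret for the estimated losses}

Put $H_i=\langle q_i,\widehat\ell_i\rangle$ and
\[
 S_i=\frac1w\sum_{x\in\X}q_i(x)^{3/2}\,\widehat a_i(x)^2+\sum_{j=0}^{m-1}\frac1{w_j}\sum_{I\in\I_j}q_i(I)^{3/2}\,\widehat g_i^{\,2}\,\one(Z_i\in I^-).
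\]
We claim that, on every sample path and for every $x\in\X$,
\begin{equation}
 \sum_{i=1}^T\bigl(H_i-S_i-\widehat\ell_i(x)\bigr)\le2\sigma\sqrt{T/\gamma}. \label{eq:ftrl}
\end{equation}
Index the terms of \eqref{eq:psi} by $C$, so that $\Psi(q)=-2\sum_Cw_C\sqrt{q(C)}$.
Here $C$ is either a singleton with weight $w$, or an interval in $\I_j$ with weight $w_j$.
By \eqref{eq:dyadic}, $\widehat\ell_i=\sum_Cc_{iC}\one_C$, with the nonnegative coefficients $c_{i\{x\}}=\widehat a_i(x)$ and $c_{iI}=\widehat g_i\one(Z_i\in I^-)$.

Since $q_i$ is an interior minimizer, $F_i(q)-F_i(q_i)$ equals the Bregman divergence of $\Psi$:
\[
 F_i(q)-F_i(q_i)=\sum_Cw_C\,\frac{\bigl(\sqrt{q(C)}-\sqrt{q_i(C)}\bigr)^2}{\sqrt{q_i(C)}}.
\]
For $a,\omega>0$ and $b,c\ge0$,
\[
 c(a-b)\le2c\sqrt a\,(\sqrt a-\sqrt b)\le\frac{c^2a^{3/2}}{\omega}+\omega\,\frac{(\sqrt a-\sqrt b)^2}{\sqrt a}.
\]
Apply this with $(a,b,c,\omega)=(q_i(C),q(C),c_{iC},w_C)$ and sum over $C$.
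The result is $\langle q_i-q,\widehat\ell_i\rangle\le S_i+F_i(q)-F_i(q_i)$.
For $q=q_{i+1}$ this reads
\[
 H_i-S_i\le F_{i+1}(q_{i+1})-F_i(q_i).
\]
Now sum over $i$.
Comparing $q_{T+1}$ with the point mass at $x$, and using $\Psi\le0$, gives $F_{T+1}(q_{T+1})\le\sum_i\widehat\ell_i(x)$.
By Cauchy--Schwarz,
\[
 -F_1(q_1)\le2w\sqrt K+2\sum_jw_j2^{j/2}\le2\sigma\sqrt{T/\gamma}.
\]
This proves \eqref{eq:ftrl}.

\item \textbf{Summing the variance over scales}

For revenue, $E_i[\widehat a_i(x)^2]\le1/((1-\gamma)q_i(x))$.
The first sum in $S_i$, with its factor $1/w$, thus has mean at most $\sqrt K/(w(1-\gamma))=1/\sqrt{\gamma T}$.

For $I\in\I_j$, let $\tau_I=q_i([\inf I,1])$.
If $z\in I^-$ then $Q_i(z)\ge\tau_I\ge q_i(I)>0$. By \eqref{eq:density},
\[
 E_i\bigl[\widehat g_i^{\,2}\,\one(Z_i\in I^-)\bigr]\le\int_{I^-}\frac{dz}{\gamma Q_i(z)}\le\frac{2^{-j-1}}{\gamma\tau_I}.
\]
The intervals $(\tau_I-q_i(I),\tau_I]$, for $I\in\I_j$, are disjoint subsets of $(0,1]$. Hence
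\[
 \sum_{I\in\I_j}\frac{q_i(I)^{3/2}}{\tau_I}\le\sum_{I\in\I_j}\frac{q_i(I)}{\sqrt{\tau_I}}\le\int_0^1\frac{du}{\sqrt u}=2.
\]
Scale $j$ therefore contributes at most $2^{-j}/(\gamma w_j)=2^{-j/4}/\sqrt{\gamma T}$, and
\begin{equation}
 E_i[S_i]\le\sigma/\sqrt{\gamma T}. \label{eq:meanS}
\end{equation}

\item \textbf{A pathwise bound on $S_i$}

We show that
\begin{equation}
 4\beta S_i\le1, \label{eq:maxS}
\end{equation}
using $(u+\beta)^2\ge4u\beta$ in the denominators.
If $B_i=0$, only the term for $x=\tilde x_i$ can be nonzero, and
\[
 4\beta S_i\le\frac1{w(1-\gamma)}=\frac1{\sqrt{(1-\gamma)T}}\le1.
\]
If $B_i=1$, the revenue terms vanish and each scale has at most one nonzero term.
In that term $q_i(I)^{3/2}\le Q_i(Z_i)$. Thus
\[
 4\beta S_i\le\sum_{j=0}^{m-1}\frac1{\gamma w_j}\le\frac{K-1}{\sqrt{\gamma T}}\le1,
\]
because $(K-1)^2(K+1)\le K^3\le T$.

\item \textbf{Cost of exploration and bias}

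By \eqref{eq:lip}, $\ell_i(x_i)\le\ell_i(\tilde x_i)+\kappa B_i\max\{\tilde x_i-Z_i,0\}$.
Hence $E_i[\ell_i(x_i)]\le\langle q_i,\ell_i\rangle+\kappa\gamma/2$.
Next, $H_i=q_i(\tilde x_i)\widehat a_i(\tilde x_i)+Q_i(Z_i)\widehat g_i$.
Equations \eqref{eq:loss} and \eqref{eq:density} give
\begin{align*}
 \langle q_i,\ell_i\rangle-E_i[H_i]
 &=\sum_{x\in\X}\frac{\beta q_i(x)(1-xG_i(x))}{(1-\gamma)q_i(x)+\beta}+\lambda\int_0^1\frac{\beta Q_i(z)G_i(z)}{\gamma Q_i(z)+\beta}\,dz\\
 &\le\frac{\beta K}{1-\gamma}+\frac\beta\gamma=\frac{2\beta}\gamma.
\end{align*}
Also $0\le H_i\le(1-B_i)/(1-\gamma)+B_i/\gamma$. We conclude that
\begin{equation}
 E_i[\ell_i(x_i)-H_i]\le\frac{\kappa\gamma}2+\frac{2\beta}\gamma,\qquad E_i[H_i^2]\le\frac32+\frac1\gamma. \label{eq:H}
\end{equation}

\item \textbf{Exponential moment for the chosen rate}

Let $Y_i=\ell_i(x_i)+S_i-H_i$.
By \eqref{eq:maxS} and $\beta\le1/8$, we have $2\beta Y_i\le1$.
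Since $Y_i$ is the difference of the nonnegative numbers $\ell_i(x_i)+S_i$ and $H_i$,
\[
 Y_i^2\le(2+S_i)^2+H_i^2\le8+\frac{S_i}{2\beta}+H_i^2.
\]
Now use $e^u\le1+u+u^2$ for $u\le1$, followed by \eqref{eq:H} and \eqref{eq:meanS}:
\begin{align}
 \frac1{2\beta}\log E_i\bigl[e^{2\beta Y_i}\bigr]
 &\le E_i[Y_i]+2\beta E_i[Y_i^2]
 \le\frac{\kappa\gamma}2+2E_i[S_i]+\beta\Bigl(\frac4\gamma+19\Bigr)\nonumber\\
 &\le\frac{\kappa\gamma}2+\frac{2\sigma}{\sqrt{\gamma T}}+\frac{11\beta}\gamma=:d. \label{eq:Y}
\end{align}

\item \textbf{Exponential moment for the benchmark}

This step follows \citet{Neu}.
Let $c\in[0,1]$, $p>0$ and $u=\beta c/p$. Then
\[
 \frac{2\beta c}{p+\beta}\le\frac{2u}{1+u}\le\log(1+2u).
\]
Fix $x\in\X$, and let $\widehat\ell_i^{\,0}(x)$ be $\widehat\ell_i(x)$ with $\beta$ deleted from both denominators.
At most one of the two summands of $\widehat\ell_i(x)$ is nonzero, so $e^{2\beta\widehat\ell_i(x)}\le1+2\beta\widehat\ell_i^{\,0}(x)$.
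By \eqref{eq:loss} and \eqref{eq:density}, $E_i[\widehat\ell_i^{\,0}(x)]=\ell_i(x)$. Therefore
\begin{equation}
 E_i\bigl[e^{2\beta(\widehat\ell_i(x)-\ell_i(x))}\bigr]\le1. \label{eq:IX}
\end{equation}

\item \textbf{Combining the bounds}

For $x\in\X$, \eqref{eq:ftrl} implies
\[
 R_T(x)=\sum_i\bigl(\ell_i(x_i)-\ell_i(x)\bigr)\le2\sigma\sqrt{T/\gamma}+\sum_i\bigl(Y_i+\widehat\ell_i(x)-\ell_i(x)\bigr).
\]
By Cauchy--Schwarz, \eqref{eq:Y} and \eqref{eq:IX}, we have $E_i\bigl[e^{\beta(Y_i+\widehat\ell_i(x)-\ell_i(x))}\bigr]\le e^{\beta d}$.
Iterating conditional expectations yields
\[
 \frac1\beta\log E\bigl[e^{\beta R_T(x)}\bigr]\le4\sigma\sqrt{T/\gamma}+\frac{\kappa\gamma T}2+\frac{11\beta T}\gamma\le\Gamma-\frac{\kappa T}K.
\]
Every $x\in[0,1]$ has a grid point $x'$ with $x'\le x\le x'+1/K$, and $R_T(x)\le R_T(x')+\kappa T/K$ by \eqref{eq:lip}.
This gives the first inequality in \eqref{eq:mgf}.
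The second follows from $e^{\beta R_T}\le e^{\beta\kappa T/K}\sum_{x'\in\X}e^{\beta R_T(x')}$. \qed
\end{enumerate}

\subsection{Corollary \ref{cor:main} (Minimax regret)}
\label{sec:proofcor}

Write $\rho=\rho(L)$.
If $s<8$, then \eqref{eq:lip} and \eqref{eq:rho} give $R_T\le\kappa T\le8\rho$ on every path, and both claims hold.

Otherwise $K\ge2$, $K^3\le s^3\le T$, and $\beta=\kappa/s^2\le1/64$, so Theorem~\ref{theo:upper} applies.
Using $K>s/8$, $K+1\le3s/8$ and \eqref{eq:rho},
\begin{equation}
 \Gamma\le\Bigl(12+30\sqrt{3/8}+\frac{33}8\Bigr)\rho\le35\rho. \label{eq:Gamma}
\end{equation}
By \eqref{eq:mgf} and Jensen's inequality, $E[R_T(x)]\le35\rho$ for every $x$.
Taking $L=1$ and recalling Theorem~\ref{theo:lower} proves the first claim.

Since $\beta\rho=L$, Markov's inequality gives $P(R_T(x)>36\rho)\le e^{-L}$ for every $x$.
For a fixed sequence, apply this to a maximizer of $\sum_iU_i(x)$.
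For an i.i.d.\ sequence, condition on the sequence first. \qed

\subsection{Theorem \ref{theo:adaptive} (Minimax regret for adaptive environments)}

Write $M=\kappa^2T$, $L=L^*=\log(e+M)$, $s=(M/L)^{1/3}$ and $\rho=\rho(L)$.

\paragraph{Upper bound}
If $s<8$, then $R_T\le8\rho$ as in Section~\ref{sec:proofcor}.
Otherwise the grid size satisfies $\log K\le L$.
Jensen's inequality, \eqref{eq:mgf} and \eqref{eq:Gamma} give $E[R_T]\le\Gamma+(\log K)/\beta\le36\rho$.

\paragraph{Parameters for the lower bound}
We use the demand functions of Section~\ref{sec:prooflower}, now with
\[
 K=\lceil3s\rceil,\qquad p=K^{-1/4},\qquad n=\lceil4T/K\rceil.
\]
The quantities $L,s,K,p$ depend on $M$ alone.
As $M\to\infty$, we have $s\to\infty$ and $(\log K)/L\to1/3$.
So there is a universal $M_0$ such that $M>M_0$ implies
\begin{equation}
 64\le K\le\min\{4s,M\},\qquad\frac{\log K}2-1\ge\frac L8,\qquad\frac{3/8-8p}{32}-\frac1{\sqrt s}\ge\frac1{128}. \label{eq:large}
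\end{equation}
If $M\le M_0$, then $\rho\le(\log(e+M_0))^{1/3}\rho(1)$, and Theorem~\ref{theo:lower} gives the claim.
Assume from now on that $M>M_0$.
Then $K\le T$, $n\le5T/K$ and $\Delta T\ge\rho/32$.

\paragraph{The environment}
Mark each cell independently with probability $p$, and let $A$ be the set of marked indices.
Let $A_i$ consist of those $k\in A$ for which $J_k$ was visited fewer than $n$ times before period $i$.
Draw $v_i$ according to $\bG^{A_i}$.
Call $k$ a \emph{survivor} if $k\in A$ and $N_k<n$.
A survivor belongs to every $A_i$.

\paragraph{The posterior distribution of the marks}
Let $\Lambda_k$ be the product, over the first $\min\{n,N_k\}$ periods $i$ with $x_i\in J_k$, of
\[
 \Bigl(\frac{\bG^{\{k\}}(x_i)}{\bG^\emptyset(x_i)}\Bigr)^{y_i}\Bigl(\frac{1-\bG^{\{k\}}(x_i)}{1-\bG^\emptyset(x_i)}\Bigr)^{1-y_i}.
\]
This is a positive function of the record.
Given $A$, the law of the record has density $\prod_{k\in A}\Lambda_k$ with respect to its law under $P^0$.
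By Bayes' rule, the marks are independent given the record, and cell $k$ is marked with odds $p\Lambda_k/(1-p)$.

We claim that, for every $k$,
\begin{equation}
 P(\Lambda_k<K^{-1/2})\le1/8. \label{eq:LR}
\end{equation}
Condition on $A$.
If $k\in A$, then $1/\Lambda_k$ is the likelihood ratio of $A\setminus\{k\}$ to $A$, and has mean one.
Markov's inequality bounds the probability by $K^{-1/2}\le1/8$.
If $k\notin A$, then $\Lambda_k$ is the likelihood ratio of $A\cup\{k\}$ to $A$, and has mean one.
In this case \eqref{eq:kl} and $K^3\ge27M/L$ give
\[
 E[\Lambda_k-1-\log\Lambda_k\mid A]\le\frac{n\kappa^2}{12K^2}\le\frac{5M}{12K^3}\le\frac{5L}{324}\le\frac L{64}.
\]
The variable $\Lambda_k-1-\log\Lambda_k$ is nonnegative.
By \eqref{eq:large}, it is at least $L/8$ whenever $\Lambda_k<K^{-1/2}$.
Markov's inequality again gives \eqref{eq:LR}.

\paragraph{A survivor is likely}
By \eqref{eq:LR} and Markov's inequality, with probability at least $3/4$ fewer than $K/2$ cells have $\Lambda_k<K^{-1/2}$.
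At most $T/n\le K/4$ cells have $N_k\ge n$.
So, with probability at least $3/4$, the record has at least $K/4$ cells with both $N_k<n$ and $\Lambda_k\ge K^{-1/2}$.
Given such a record, the probability that none of these cells is marked is at most
\[
 (1+pK^{-1/2})^{-K/4}\le\frac1{1+p\sqrt K/4}\le4p.
\]
The event $\mathcal S$ that a survivor exists thus has $P(\mathcal S)\ge3/4-4p$.

\paragraph{Regret in terms of expected welfare}
On $\mathcal S$, let $X=b_k$ for the smallest survivor $k$.
Otherwise let $X=b_0=1/2$, where every $W^{A_i}$ vanishes.
By \eqref{eq:W},
\[
 \sum_iW^{A_i}(X)\ge\Delta T\Bigl(\frac{\one(\mathcal S)}2-\frac{|A|}{4K}\Bigr),\qquad\sum_iW^{A_i}(x_i)\le\Delta n|A|.
\]
Since $E|A|=pK$ and $n\le5T/K$,
\begin{equation}
 E\Bigl[\sum_i\bigl(\bU^{A_i}(X)-\bU^{A_i}(x_i)\bigr)\Bigr]\ge\Delta T\Bigl(\frac38-2p-\frac p4-5p\Bigr)\ge\frac{3/8-8p}{32}\,\rho. \label{eq:pseudo}
\end{equation}

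\paragraph{Passing to realized welfare}
Condition on $A$, the seed, and $v_1,\dots,v_{i-1}$.
Then $x_i$ and $A_i$ are fixed, and $U_i(x)\in[0,1]$ has mean $\bU^{A_i}(x)$.
In particular, $E[U_i(x_i)]=E[\bU^{A_i}(x_i)]$.

For $k=0,\dots,K$, let $\xi_k=\sum_i\bigl(\bU^{A_i}(b_k)-U_i(b_k)\bigr)$.
Hoeffding's lemma, applied period by period, gives $E[e^{\theta\xi_k}]\le e^{\theta^2T/8}$ for all $\theta>0$. Hence
\[
 E\bigl[\max_k\xi_k\bigr]\le\inf_{\theta>0}\Bigl(\frac{\log(K+1)}\theta+\frac{\theta T}8\Bigr)=\sqrt{\frac{T\log(K+1)}2}\le\sqrt{TL}=\frac\rho{\sqrt s}.
\]
Because $X\in\{b_0,\dots,b_K\}$, combining this with \eqref{eq:pseudo} and \eqref{eq:large} gives
\[
 E[R_T]\ge E[R_T(X)]\ge\Bigl(\frac{3/8-8p}{32}-\frac1{\sqrt s}\Bigr)\rho\ge\frac\rho{128}.
\]
The lower bound therefore holds for all $M$, with $c=(\log(e+M_0))^{-1/3}/128$. \qed

\end{document}
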